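# How Fast Can a Neuron Be Taught with Spike-Timing-Dependent Plasticity?

Claude

*Autonomous unpublished manuscript*

**A teacher who controls the firing of a neuron can write a pattern into its $n$ synaptic weights through spike-timing-dependent plasticity (STDP). Simulations by Legenstein, Naeger, and Maass (2005) suggested that the time needed grows about linearly with $n$. We determine how far this can be improved by any choice of teacher. We consider additive STDP with hard weight bounds, an exponential learning window with one time constant and comparable amplitudes of potentiation and depression, and independent Poisson inputs of a fixed rate. The error is the mean distance of the weights from a binary target. We prove that if firing depends only on past inputs, then after time $o(n)$ the error for a random target is still at chance level, whatever the neuron model, the output rate, and the learning rate. A simple threshold teacher attains the linear order. On the other hand, a teacher who sees the input a vanishingly short time in advance can teach every target to any fixed accuracy in time $O((n\ln n/\ln\ln n)^{2/3})$. We prove that this order is optimal, including the logarithmic factors, even for a teacher who knows the entire input beforehand. All results concern the actual stochastic weights rather than their mean drift.**

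## 1 Introduction

Legenstein, Naeger, and Maass (2005) asked which transformations a neuron can learn with STDP when a teacher imposes its output spikes. For a linear Poisson neuron, they characterized the binary weight vectors to which the averaged learning dynamics converge (see also Legenstein & Maass, 2005). For uncorrelated Poisson inputs, every nonzero binary vector qualifies. Their theory leaves out the fluctuations of the weights, and so it does not determine how long training must last. In simulations of integrate-and-fire neurons with 25 to 200 inputs, they found a training time close to proportional to the number $n$ of inputs (their Figure 4C).

We examine here whether this slowness is due to the teacher or to STDP itself. We keep their plasticity rule and allow any output spike train. Counting the bits in the teaching signal cannot settle the question, since the teacher may use arbitrarily many spikes and place them with arbitrary precision. The rule is also sensitive to such precision, because the learning window jumps at lag zero and the weights are clipped.

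For independent Poisson inputs and the additive rule specified in section 2, we obtain the following times for reaching a small mean weight error.

| The teacher knows the target and | Optimal order of the training time |
|---|---|
| the past input | $n$ |
| the past input and a vanishingly short stretch of the future | $(n\ln n/\ln\ln n)^{2/3}$ |
| the entire input | $(n\ln n/\ln\ln n)^{2/3}$ |

The upper bounds hold for every binary target. The lower bounds hold for a random target, and they say that on shorter timescales the error stays at chance level.

Earlier work on the speed of Hebbian learning treats specific mechanisms for generating the output. Kempter, Gerstner, and van Hemmen (1999) compared the timescales of drift and diffusion for a Poisson neuron. Dexheimer, Gaudlitz, and Schmidt-Hieber (2025) proved convergence rates for an unsupervised multiplicative rule, and Brito (2026) derived supralinear scaling laws for unsupervised nonlinear Hebbian learning. Pfister, Toyoizumi, Barber, and Gerstner (2006) optimized the rule rather than the teacher. Time-optimal teaching has been studied for gradient descent learners (Lessard, Zhang, & Zhu, 2018). We know of no previous lower bound for STDP that covers all output spike trains, and of no sublinear upper bound.

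Section 2 specifies the model, and section 3 constructs the teachers. We prove the lower bound for arbitrary teachers in section 4 and the linear lower bound for causal teachers in section 5.

## 2 Models for Inputs, Teachers, and STDP

Time is measured in units of the time constant $\tau_+=\tau_-$ of the learning window. The inputs $S_1,\dots,S_n$ are independent Poisson processes on $(0,\infty)$ with a fixed rate $r>0$. We write $dM_i=dS_i-r\,dt$. Training lasts for an integer time $T$, during which the neuron emits finitely many output spikes.

We use rule 3.2 of Legenstein et al. (2005) with $w_{\max}=1$. Every pair of an input spike and an output spike with lag $s=t^{\rm post}-t^{\rm pre}$ changes the weight by
$$
W_+e^{-s}\quad\text{if } s>0,\qquad -W_-e^{s}\quad\text{if } s\le 0. \tag{2.1}
$$
The change is made at the later spike, and the weight is then clipped to $[0,1]$. If the two spikes coincide, the output spike is processed first. The amplitudes $W_\pm>0$ may have any size, but we assume throughout that $\kappa=W_-/W_+$ lies in a fixed interval $[1/\kappa_0,\kappa_0]$. The initial weights $w_i(0)\in[0,1]$ are arbitrary fixed numbers.

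For a target $\mathbf w^*\in\{0,1\}^n$, put $\sigma_i=2w_i^*-1$. The error is
$$
\mathrm{err}=\frac1n\sum_i|w_i(T)-w_i^*|=\frac12-\frac1n\sum_i\sigma_i\Big(w_i(T)-\frac12\Big). \tag{2.2}
$$
Chance level is $1/2$.

**Definition 1.** *A teacher chooses $W_\pm$ and the output spikes as functions of the target, the inputs, and independent randomness. Let $\mathcal F_t$ be generated by the target, this randomness, and the inputs up to time $t$. The teacher is causal if $W_\pm$ are $\mathcal F_0$-measurable and the output spike count is $(\mathcal F_t)$-predictable.*

Thus a causal teacher decides to fire at time $t$ on the basis of the input strictly before $t$. This covers linear Poisson neurons and integrate-and-fire neurons with synaptic currents, with static or dynamic synapses. It also covers incomplete teacher forcing, where the trained neuron adds spikes of its own.

Let $\mu$ be the measure with mass $W_+$ at each output spike, and define
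$$
x_i(t)=\int_{(0,t]}e^{s-t}dS_i(s),\qquad p(t)=\int_{(t,T]}e^{t-s}d\mu(s),\qquad q(t)=\kappa\int_{(0,t]}e^{s-t}d\mu(s).
$$
Then $u=p-q$ is the net weight change credited to an input spike. Let $z_i(t)$ be the sum of the updates of synapse $i$ up to time $t$ without clipping, so that $dz_i=x_i(t-)\,d\mu-q\,dS_i$. Exchanging the order of summation gives
$$
z_i(t)-z_i(s)=\int_{(s,t]}u\,dS_i-p(t)x_i(t)+p(s)x_i(s). \tag{2.3}
$$
The product $px_i$ is the potentiation still owed to past input spikes. It is constant between spikes. From $dp=p\,dt-d\mu$ and $dq=-q\,dt+\kappa\,d\mu$, we also get
$$
\int_s^t u=(1-\kappa)\,\mu((s,t])+(p+q)(t)-(p+q)(s). \tag{2.4}
$$

Clipping is a discrete Skorokhod map (see Kruk, Lehoczky, Ramanan, & Shreve, 2007). We need four elementary properties, which are verified in appendix A.

**Lemma 1.** *Let increments with partial sums $0=z_0,z_1,\dots,z_m$ be applied with clipping to $w_0\in[0,1]$, with result $w_m$.*

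*(a) For two such sequences, $|w_m-w'_m|\le|w_0-w_0'|+2\max_j|z_j-z'_j|$.*

*(b) If $|z_m|\ge1$, then $w_m$ does not depend on $w_0$.*

*(c) If all $z_j\le0$ and $z_m=0$, then $w_m=\max\{w_0,\min\{1,\max_j|z_j|\}\}$.*

*(d) Merging all increments into one changes $w_m$ by at most twice the smaller of the total increase and the total decrease.*

We use the following conventions. Put
$$L=\ln n/\ln\ln n .$$
Constants $c,C>0$ depend only on $r$ and $\kappa_0$. "Bounded" means bounded by a deterministic constant that does not depend on $n$. The interval $(k-1,k]$ is called *slot* $k$. Slots are divided into *cells* of length $\Delta$, a power of two within a factor 2 of $n^{-0.9}$. The endpoints of cells are *grid points*.

For $T\le n$, let $G$ be the event that no input has more than $3L$ spikes in any slot of $(0,T]$, and that every cell $c$ of every such slot $k$ satisfies
$$
\sum_i S_i(c)\,S_i(\text{slot }k)\le Cn\Delta. \tag{2.5}
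$$
The first condition fails with probability $n^{-3+o(1)}$ for a given input and slot. After truncating the summands at $9L^2$, Chernoff's inequality shows that the second fails with probability at most $e^{-n^{0.1-o(1)}}$ for a given cell. Hence $P(G)\to1$. On $G$ we have $x_i\le CL$ throughout $[0,T]$ for all $i$.

## 3 Construction of Fast Teachers

**Theorem 1.** *The following hold for large $n$, uniformly over targets and initial weights, with a suitable $W_+=W_-=W$ that does not depend on the target.*

*(a) There is a causal teacher, firing at most once per slot, with $E\,\mathrm{err}\le C\sqrt{n/T}$.*

*(b) For $(nL)^{2/3}\le T\le n$, there is a teacher that looks ahead by at most $L/\sqrt T$ and achieves $E\,\mathrm{err}\le C\sqrt{nL}\;T^{-3/4}+o(1)$.*

Both teachers let the input spikes in an interval vote with the signs $\sigma_i$. The first teacher uses the vote to decide whether to fire. The second fires rhythmically and uses the vote to decide on which side of the interval to place a spike. The jump of the learning window lets this small shift act at full strength on the voters, while all other input spikes are hardly affected.

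**Proof.** Let $Y_1,\dots,Y_n$ be the input counts in an open interval. They are Poisson with a mean $\lambda\le r$, and we assume $n\lambda\to\infty$. Let $\xi$ be the indicator of $\sum_j\sigma_j(Y_j-\lambda)>0$. Fix $i$, let $\xi^i$ be the same indicator with $Y_i$ replaced by 0, and put $\chi=\sigma_i(\xi-\xi^i)\in\{0,1\}$.

The sum $\sum_{j\neq i}\sigma_jY_j$ is a difference of independent Poisson variables with total variance $(n-1)\lambda$. By the local central limit theorem, its point probabilities are at most $C/\sqrt{n\lambda}$, and at least $c/\sqrt{n\lambda}$ within distance $r+2$ of its mean. So raising $Y_i$ from $m$ to $m+1$ changes $\xi$ with probability at most $C/\sqrt{n\lambda}$, and with probability at least $c/\sqrt{n\lambda}$ if $m=0$. The change always has sign $\sigma_i$. Together with the identity $E[(Y_i-\lambda)f(Y_i)]=\lambda E[f(Y_i+1)-f(Y_i)]$, this yields
$$
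c\sqrt{\lambda/n}\le E\chi\le C\sqrt{\lambda/n},\qquad \sigma_iE[\xi\,(Y_i-\lambda)]\ge c\sqrt{\lambda/n}. \tag{3.1}
$$

(a) Let $\xi_k$ be the vote in $(k-1,k)$, and fire at time $k$ if $\xi_k=1$. Then $q\le CW$, and
$$
z_i(t)=W\sum_{k\le t}\xi_k\,(x_i(k)-r)-\int_0^tq\,dM_i+rq(t).
$$
With $Z_k=\int_{k-1}^ke^{s-k}dM_i(s)$, we have $x_i(k)-r=\sum_{0\le j<k}e^{-j}Z_{k-j}-re^{-k}$. The pairs $(\xi_k,Z_k)$ are independent and identically distributed. Given the counts, $Z_1$ has mean $(1-e^{-1})(Y_i-r)$, so $\sigma_iE[\xi_1Z_1]\ge c/\sqrt n$ by equation 3.1.

For $j\ge1$, write $\xi_kZ_{k-j}=(\xi_k-E\xi_1)Z_{k-j}+(E\xi_1)Z_{k-j}$. Both terms are martingale differences with bounded variance, and so is $\xi_kZ_k-E[\xi_1Z_1]$. Doob's inequality therefore gives
$$
E\sup_{t\le T}\big|z_i(t)-W\lfloor t\rfloor E[\xi_1Z_1]\big|\le CW\sqrt T .
$$
Take $W=\sqrt n/(cT)$. The comparison path then moves monotonically by at least 1 in direction $\sigma_i$, so its clipped version ends at $w_i^*$. Lemma 1a proves the claim.

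(b) Define $\ell$ by $1/(2\ell)=\lceil\sqrt T/L\rceil$. For $1\le k\le T/(2\ell)$, let $\xi_k$ be the vote in $J_k=((2k-1)\ell,2k\ell)$. Fire at the right end of $J_k$ if $\xi_k=1$, and at the left end otherwise. Put $W=C_1\sqrt{n\ell}/T$ for a large constant $C_1$, and $\gamma=\sqrt{nL}\,T^{-3/4}$. Then
$$
W\sqrt T\le C\gamma,\qquad WL/\ell\le C\gamma .
$$
Since $p,q\le CW/\ell$, the term $px_i$ in equation 2.3 is at most $C\gamma$ on $G$.

Let $u^i$ be the function $u$ produced by the votes $\xi^i_k$. It is independent of $S_i$. Let $\alpha$ be the window 2.1 with unit amplitudes. It has total variation 4, and there is exactly one output spike in each period of length $2\ell$. Comparing the sum over output spikes with an integral gives
$$
|u^i(s)|\le4W+\frac{W}{2\ell}\big(e^{-s}+e^{s-T}\big).
$$
Hence $\int(u^i)^2\le C\gamma^2$. By equation 2.4, $|\int_0^tu^i|\le C\gamma$ as well. Doob's inequality yields $E\sup_t|\int_0^tu^i\,dS_i|\le C\gamma$.

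It remains to consider
$$
u-u^i=\sigma_iW\sum_k\chi_kg_k,\qquad g_k(s)=\alpha(2k\ell-s)-\alpha((2k-1)\ell-s).
$$
We have $g_k\ge1$ on $J_k$, and $|g_k(s)|\le C\ell e^{-|s-2k\ell|}$ outside its closure. By equation 3.1, the binomial variable $\sum_k\chi_k$ has a mean of order $T/\sqrt{n\ell}\to\infty$. So $W\sum_k\chi_k$ has bounded mean, and for large $C_1$ it is at least 1 with probability $1-o(1)$.

On $G$, the parts of the $g_k$ outside $J_k$ contribute at most $C\ell L\,W\sum_k\chi_k$ to the integral against $S_i$. This has mean $o(1)$. The parts inside $J_k$ give a monotone path in direction $\sigma_i$. Its length is at least $W\sum_k\chi_k$, because $\chi_k=1$ requires a spike of $S_i$ in $J_k$. Lemma 1a again proves the claim. ∎

Legenstein et al. (2005) stress that STDP lacks the negative update of the perceptron rule. To see how much this matters for speed, suppose for a moment that the teacher may also emit spikes for which both signs in rule 2.1 are reversed. A similar device underlies the ReSuMe rule (Ponulak & Kasiński, 2010).

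**Proposition 1.** *A teacher who knows the input and may use such negative spikes can bring all weights within $o(1)$ of any target in time $O(\ln n)$, with probability $1-o(1)$.*

**Proof.** Take $W_\pm=W=1/\ln n$. For each spike of $S_i$ at a time $s<T$, give $\mu$ mass $-\sigma_iW$ at $s-h$ and mass $\sigma_iW$ at $s+h$. As $h\to0$, we get $u(s)\to2\sigma_iW$ at each such spike, and eventually $|p|\le2W$. So for small $h$, equation 2.3 gives $z_i(t)=2\sigma_iWS_i((0,t])+O(WL)$ on $G$. For $T=\lceil C\ln n\rceil$, every input has at least $\ln n$ spikes with probability $1-o(1)$. Now apply lemma 1a. ∎

## 4 A Lower Bound for Arbitrary Teachers

We return to ordinary STDP. From now on, $\mathbf w^*$ is uniformly random and independent of the inputs.

**Theorem 2.** *If $T=o((nL)^{2/3})$, then $\mathrm{err}\to1/2$ in probability, for every teacher.*

The output spike train may contain unlimited information. We will show that its effect on a typical synapse can nevertheless be described with $o(n)$ bits.

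**4.1 Short Descriptions of the Teaching Signal.** Let $I$ be a uniformly random synapse, independent of everything else. Let $\sigma'$ be a further independent random sign and $S'$ a further independent Poisson train of rate $r$. The pair $(\sigma',S')$ describes a *ghost synapse* that the teacher never sees.

**Definition 2.** *A digest is a finitely valued random variable $D$ with entropy $H(D)=o(n)$ that is a function of the target, the inputs, and independent randomness, but not of $I,\sigma',S'$.*

A bounded number of digests together form a digest, so we may enlarge $D$ as a proof proceeds. We always include in it the sign $\vartheta$ of $\sum_i\sigma_iw_i(T)$. By equation 2.2, both lower bounds then follow from
$$
E\Big|\frac1n\sum_i\sigma_iw_i(T)\Big|=E[\vartheta\,\sigma_Iw_I(T)]\to0. \tag{4.1}
$$

The next lemma is the standard information bound on selection bias (compare Russo & Zou, 2016).

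**Lemma 2.** *For a digest $D$, the total variation distance between the laws of $(I,D,\sigma_I,S_I)$ and $(I,D,\sigma',S')$ tends to 0.*

**Proof.** The pairs $(\sigma_i,S_i)$ are independent, so their mutual informations with $D$ sum to at most $H(D)$. Pinsker's inequality bounds the distance by $\sqrt{H(D)/(2n)}$. ∎

Bounded functions of total variation $V$ on $[0,T]$ can be described to fixed $L^2$ accuracy with $O(V\sqrt T)$ bits (Birman & Solomjak, 1967). We need a version that also controls integrals against spike trains on which the function may depend. It is proved in appendix B.

**Lemma 3.** *Let $\sqrt T\le V\le n^{0.8}$ and $V\sqrt T=o(n)$. Let $f$ be a bounded function on $(0,T]$ with total variation at most $V$, which may depend arbitrarily on the target, the inputs, and the teacher. Then there is a step function $\hat f$ that is a digest, such that*
$$
\|f-\hat f\|_2,\qquad \sup_t\Big|\int_0^t(f-\hat f)\,ds\Big|,\qquad\sup_t\Big|\int_0^t(f-\hat f)\,dS_I\Big|
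$$
*tend to 0 in probability. There is also a digest that determines $f$ at all grid points to within $1/\ln n$.*

The condition $V\sqrt T=o(n)$ is the source of both exponents. We will use it with $V$ of order $T/L$ for arbitrary teachers and of order $\sqrt T$ for causal teachers.

**4.2 Strong Plasticity Erases the Past.** Bounded synapses forget (Fusi & Abbott, 2007). This prevents the teacher from profiting from a large variation of $u$.

**Lemma 4.** *Let $T\le n$ and $\varepsilon>0$. There are a constant $A\ge1$ and a random integer $a<T$, determined by a digest, with the following property. Restart the weights at time $a$ from $w_i(0)$, keeping the traces $x_i$. For potentiation, retain in slot $a+1$ only the last $A$ units of mass of $\mu$. For depression, use $\min\{q,1\}$, computed from the original output. Then $w_I(T)$ is unchanged with probability at least $1-\varepsilon-o(1)$. The modified $\mu,p,q$, and $u=p-q$ satisfy on $[a,T]$:*

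*(a) $p,|u|\le3A$. Within each slot, the mass of $\mu$ and the variations of $p$ and $u$ are bounded.*

*(b) The total mass of $\mu$ and the total variations of $p$ and $u$ are $O(T/L+n^{0.6})$.*

*(c) For every fixed $\eta>0$, we have $p+q\le\eta$ on the closures of all but boundedly many slots.*

**Proof.** Capping a depression at 1 has no effect. Let $h_k=\mu(\text{slot }k)$ and $m_k=\lceil e^2/h_k\rceil$. For $k\ge2$, define a reset event $E_k$ for an input train as follows.

- If $q\ge1$ throughout slot $k$, call the slot *saturated*, and let $E_k$ be the event that the train has a spike in it. That spike sets the weight to 0.
- Otherwise, if $m_k\le L/2$, let $E_k$ be the event that the train has at least $m_k$ spikes in slot $k-1$ and none in slot $k$. Then $x\ge1/h_k$ during slot $k$, and the weight is 1 at its end.

In all other cases, $E_k$ is empty. Let $\pi_k$ be the probability of $E_k$ for the ghost, given the output. Since $\lfloor L/2\rfloor!\le\sqrt n$, every nonzero $\pi_k$ is at least $n^{-0.55}$ for large $n$.

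Let $A$ be a large perfect square. Let $a+1$ be the last $k$ with $h_k\ge A$ or $\sum_{j\ge k}\pi_j\ge A$. If there is none, put $a=0$, and nothing is modified. In every case $\sum_{k>a}\pi_k\le A+1$. So there are $O(n^{0.55})$ nonempty events $E_k$ with $k>a$, and their list is a digest.

Suppose that $h_{a+1}\ge A$. Then one of the $\sqrt A$ equal parts of slot $a+1$ carries retained mass at least $\sqrt A$. Add its index to the digest. Except with probability $r/\sqrt A+(e/\sqrt A)^r$, the ghost has no spike in this part, and its trace at the start of the part is either 0 or at least $e/\sqrt A$. If the trace is 0, the original and the modified weight both still have their initial value at the end of the part. Otherwise both equal 1 there. They agree from then on.

Suppose instead that $h_{a+1}<A$ and $\sum_{k>a}\pi_k\ge A$. Events $E_k$ with indices of equal parity are independent for the ghost. So one of the events occurs with probability at least $1-e^{-A/2}$, and the two weights agree from then on. In both cases, lemma 2 transfers the conclusion to synapse $I$.

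Every slot after $a$ now has mass at most $A$, and $\min\{q,1\}$ decreases at rate at most 1. This gives (a). Slots $k\geq2$ with $\pi_k=0$ have $h_k\le C/L$, which bounds the total mass. The downward variation of $p$ and the upward variation of $q$ after slot $a+1$ are at most $C$ times that mass. This gives (b).

For (c), note that only boundedly many slots after $a$ are saturated or have $h_k\ge\eta'$, for any fixed $\eta'>0$, because their $\pi_k$ are bounded below when $k\ge2$. Consider the part of the uncapped $q$ that is due to output spikes up to time $a+1$. It decays exponentially and saturates every slot throughout which it is at least 1. So it exceeds $\eta/2$ in only boundedly many slots. For small $\eta'$, the rest of $p+q$ is at most $\eta/2$ beyond a bounded distance from the slots with $h_k\ge\eta'$. ∎

From now on, $\mu,p,q,u$ denote the modified quantities. Equation 2.3 remains valid on $[a,T]$.

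**4.3 Proof of Theorem 2.** Fix $\varepsilon$ and apply lemma 4. Merge all updates within each cell into one. By lemma 1d, a cell $c$ causes no error unless it contains a spike of $S_I$, and on $G$ it then causes an error of at most $CL\mu(c)$. By equation 2.5, the total error on $G$, averaged over $I$, is at most
$$
CL\Delta\,\mu((a,T])\to0. \tag{4.2}
$$

The final weight now depends only on $w_I(0)$ and on the values $z_I(t)-z_I(a)$ at grid points. Apply lemma 3 to $u$ and $p$ with $V=O(T/L+n^{0.6})$. This is allowed because
$$
V\sqrt T=O\big(T^{3/2}/L+n^{0.6}\sqrt T\big)=o(n).
$$
On $G$ we have $x_I\le CL=o(\ln n)$. So equation 2.3 determines the grid values from $(D,S_I)$, up to an error that tends uniformly to 0 in probability. By lemma 1a, there is a function $\Psi$ with values in $[0,1]$ such that
$$
E|w_I(T)-\Psi(I,D,S_I)|\le\varepsilon+o(1).
$$
By lemma 2, $E[\vartheta\sigma_I\Psi(I,D,S_I)]=E[\vartheta\sigma'\Psi(I,D,S')]+o(1)=o(1)$. Since $\varepsilon$ was arbitrary, equation 4.1 follows. ∎

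## 5 A Linear Lower Bound for Causal Teachers

**Theorem 3.** *If $T=o(n)$, then $\mathrm{err}\to1/2$ in probability, for every causal teacher.*

Even for a causal teacher, $u(t)$ depends on future inputs, since the teacher can reward an input spike afterward. The key observation is that this dependence passes through a smooth function, which has a short description. The rough part of $u$ is predictable, and so it acts only as noise.

**Definition 3.** *A random function $g$ on $(0,T]$ is almost predictable if $\int g^2$ is bounded and $g=f+v^D$. Here $f$ is bounded with total variation $O(\sqrt T)$, $D$ is a digest, and $v^y$ is a bounded predictable process for each fixed value $y$ of $D$.*

In this section, all digests and all such functions are $\mathcal F_T$-measurable, with any auxiliary randomness included in $\mathcal F_0$. The following extension of lemma 2 is proved in appendix C.

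**Lemma 5.** *Let $T=o(n)$, and let $D$ be a digest.*

*(a) Let $U$ be a union of boundedly many slots, determined by $D$. Let $g$ be a vector of a fixed number of almost predictable functions that vanish on $U$. If $\Psi$ is bounded and has a bounded Lipschitz constant in its last argument, then*
$$
E\,\Psi\Big(I,D,\sigma_I,S_I|_U,\int g\,dS_I\Big)-E\,\Psi\Big(I,D,\sigma',S'|_U,\int g\,dS'\Big)\to0 .
$$

*(b) Let $g$ be almost predictable with $\int g^2\le R'$. Let $D$ determine boundedly many disjoint intervals $J$, on each of which $g^2\le\eta$ and $\int_Jg^2\le\eta$. Then*
$$
P\Big(\max_J\sup_{t}\Big|\int_{J\cap(0,t]}g\,dM_I\Big|>\varepsilon\Big)\le C\eta(R'+1)/\varepsilon^4+o(1).
$$

**Proof of Theorem 3.** Fix $\varepsilon$ and apply lemma 4. We choose further constants in the order $R$, $\eta$, and then $\zeta$ and $\ell$.

Let $R\ge9A^2$. Let $b$ be the largest integer in $[a,T]$ with
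$$
\int_b^Tu^2\ge R\qquad\text{or}\qquad\Big|\int_b^Tu\Big|\ge R, \tag{5.1}
$$
and put $b=a$ if there is none. Both quantities are then at most $2R$.

For $\eta\le1/2$, call a slot in $(b,T]$, other than slot $a+1$, *$\eta$-quiet* if $p+q\le\eta$ on its closure. All but boundedly many slots in $(b,T]$ are $\eta$-quiet. On quiet slots, the cap on $q$ is inactive and equation 2.4 holds. The integer $b$ and the bounded lists of slots and intervals used below all go into the digest.

*Step 1: The restriction of $u$ to $(b,T]$ is almost predictable.* On a run of consecutive $\frac12$-quiet slots, the jumps of $p$ and $q/\kappa$ cancel. So $\varphi=p+q/\kappa$ is continuous there, with $\varphi'=p-q/\kappa$. With $\beta=(\kappa-1)/(\kappa+1)$, we have
$$
u=\varphi-(1+1/\kappa)\,q,\qquad \varphi'-\beta\varphi=(1-\beta)\,u .
$$
Squaring the second identity and integrating over the run gives
$$
\int\varphi'^2\le4\int u^2+\sup\varphi^2 .
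$$
Thus $\varphi$ has variation $O(\sqrt T)$ on each of the boundedly many maximal runs. Take $f=\varphi$ on these runs and $f=u$ on the remaining slots of $(b,T]$. Take $v^y=-(1+1/\kappa)q$ on the slots that $y$ lists as quiet, and 0 elsewhere. This process is predictable because the teacher is causal.

*Step 2: The time before $b$ is forgotten.* There is nothing to show unless condition 5.1 holds. By equation 2.3,
$$
z_I(T)-z_I(b)=\int_{(b,T]}u\,dS_I+p(b)x_I(b).
$$
By lemma 2, the last term is at most $B_0=3Ar/\varepsilon$ except with probability $\varepsilon+o(1)$.

Given the output, the ghost integral $\int_{(b,T]} u\,dS'$ is compound Poisson. It has mean $r\int_b^T u$, variance $r\int_b^T u^2\le2rR$, and jumps of size at most $3A$. For large $R$, it lies in $[-B_0-2,B_0+2]$ with probability at most $\varepsilon$. This follows from the Berry–Esseen theorem in the first case of condition 5.1, and from Chebyshev's inequality in the second.

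Lemma 5a, applied to a Lipschitz cutoff function, now shows that condition 5.1 and $|z_I(T)-z_I(b)|<1$ hold together with probability at most $2\varepsilon+o(1)$. By lemma 1b, we may restart the weight at time $b$ from $w_I(0)$.

*Step 3: Reduction to boundedly many intervals.* Sum equation 2.4 over the maximal runs of $\eta$-quiet slots. Since $|\int_b^Tu|\le2R$ and the other slots are boundedly many, $|1-\kappa|$ times the mass of all $\eta$-quiet slots is bounded. Hence the quantity
$$
\int u^2+|1-\kappa|\int d\mu \tag{5.2}
$$
has a bounded sum over these slots. It is at most $C\eta$ on each of them, because $\mu(\text{slot }k)\le e\,p(k-1)$. We can therefore group the $\eta$-quiet slots into at most $K$ runs, with $K$ bounded, such that quantity 5.2 is at most $C\eta$ on each run.

Let $\zeta\le\eta$. Trim each run to the longest subrun that begins and ends with a $\zeta$-quiet slot, and discard it if it has no such slot. Call the resulting intervals *calm*. Let $U$ be the union of the boundedly many slots in $(b,T]$ that are not $\zeta$-quiet. Every slot of $(b,T]$ outside the calm intervals belongs to $U$.

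Put $N(t)=\int_{(b,t]}u\,dS_I$. On a calm interval, the drift $r\int u$ varies by at most $C\eta$, by equation 2.4. Choose $\eta$ small in terms of $R$ and $\varepsilon$. By lemma 5b, except with probability $\varepsilon+o(1)$, the process $N$ then stays within $2\varepsilon$ of its starting value on every calm interval.

On each calm interval $J=(s,t]$, freeze $N$ and apply the increment $N(t)-N(s)$ at the end. By lemma 1a, this causes a total expected error of at most $C\varepsilon+o(1)$. The increments that remain inside $J$ are those of $-px_I$. Insert the increment $-p(s)x_I(s)$ before them and $p(t)x_I(t)$ after them. By lemma 2, the total expected error from these insertions is at most $2Kr\zeta+o(1)$. By lemma 1c, the effect of $J$ is now
$$
w\mapsto\max\{w,B_J\},\qquad B_J=\min\Big\{1,\ \sup_{[s,t]}\,px_I\Big\},
$$
followed by the increment $N(t)-N(s)$.

*Step 4: $B_J$ is nearly determined by $D$ and $S_I|_U$.* Let $1/\ell$ be a large integer. At multiples $t$ of $\ell$, let $\hat p(t)$ be $\max\{p(t),1/n\}$ rounded down to an integer power of $e^\ell$. The exponents lie in a range of size $O(\ln n)$. They increase by at most 1 per step, since $p(t+\ell)\le e^\ell p(t)$. So their absolute differences sum to $O(T+\ln n)$, and $\hat p$ is a digest by inequality B.1.

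With maxima taken over the multiples of $\ell$ in the closure of $J$, put
$$
\hat B=\min\{1,\max_t\hat p(t)x_I(t)\},\qquad \hat B^+=\min\{1,\max_t\hat p(t)x_I(t+\ell)\}.
$$
For $t\le s\le t+\ell$, we have $p(s)x_I(s)\le e^\ell p(t)x_I(t+\ell)$. Thus on $G$,
$$\hat B-o(1)\le B_J\le e^{2\ell}\hat B^+ .$$
Both $\hat B$ and $\hat B^+$ are functions of $(D,S_I)$, so by lemma 2 we may estimate them for the ghost. If the ghost has no spike in $(0,\ell]$, its shifted trace has the law of the unconditioned, unshifted trace. Hence $E\hat B^+\le E\hat B+r\ell+o(1)$, and
$$E|B_J-\hat B|\le C\ell+o(1).$$

A spike at a time $s\notin U$ contributes at most $\zeta$ to each of the terms $\hat p(t)x_I(t)$. Indeed, if $s'$ is the later of $s$ and the left end of $J$, then $p(t)e^{s-t}\le p(s')\le\zeta$ for $t\ge s'$.

The Poincaré inequality for a Poisson process $S$, combined with the Mecke formula (Last & Penrose, 2017), states that for bounded $F$,
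$$
\operatorname{Var}F(S)\le E\sum_{s\in S}\big(F(S)-F(S\setminus\{s\})\big)^2 .
$$
Apply it to $\hat B$ as a function of the ghost's spikes outside $U$. If the maximum in $\hat B$ exceeds 2, all differences vanish. Otherwise each difference is at most the contribution of that spike to a fixed maximizing term. These contributions are at most $\zeta$ and sum to at most 2. So the variance of $\hat B$, given $D$ and $S'|_U$, is at most $2\zeta$.

We may therefore replace each $B_J$ by the ghost's conditional mean of $\hat B$, evaluated at $(D,S_I|_U)$. The total expected error is at most $K(C\ell+\sqrt{2\zeta})+o(1)$. Since $K$ does not depend on $\zeta$ or $\ell$, we can make this error and the insertion error of step 3 smaller than $\varepsilon+o(1)$.

*Step 5: Comparison with the ghost.* Outside the calm intervals, merge the updates within each cell. The error is $o(1)$, as in equation 4.2. Apart from $w_I(0)$ and the $B_J$, the final weight now depends only on $N(t)$ at the grid points not interior to a calm interval, and on $p(t)x_I(t)$ at those among them that lie in the closure of $U$.

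Cut $(0,T]\setminus U$ into boundedly many intervals $O$, cutting also at $b$ and at the ends of calm intervals. None of the grid points just mentioned is interior to any $O$. Let $X$ be the vector of the integrals
$$
\int_Ou\,dS_I\quad(\text{for }O\subset(b,T]),\qquad\int_Oe^{s-\sup O}dS_I(s)\quad(\text{for all }O),
$$
padded with zeros to a fixed length. All integrands are almost predictable and vanish on $U$.

The required values of $x_I$ and $N$ are sums of contributions from $U$ and linear functions of $X$ with coefficients in $[0,1]$. On the closure of $U$, both $u$ and $p$ have bounded total variation, so lemma 3 replaces them by digests. Applying lemma 1a on each of the boundedly many stretches between calm intervals, we obtain a function $\Psi$ with values in $[0,1]$ and a bounded Lipschitz constant in $X$ such that
$$
E\,|w_I(T)-\Psi(I,D,S_I|_U,X)|\le C\varepsilon+o(1).
$$
The ghost sign $\sigma'$ is independent of everything else, so lemma 5a gives $E[\vartheta\sigma_I\Psi]\to0$. Since $\varepsilon$ was arbitrary, equation 4.1 follows. ∎

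## 6 Discussion

For additive STDP with independent Poisson inputs, the linear growth of training time seen by Legenstein et al. (2005) cannot be removed by a better neuron model, a higher output rate, more precise spikes, or a larger learning rate, as long as the teacher is causal. The conclusion also applies to their angular error measure. If the mean square weight stays bounded away from 0, equation 4.1 and the Cauchy–Schwarz inequality force an angle of at least $45^\circ-o(1)$ between $\mathbf w(T)$ and $\mathbf w^*$, with probability tending to 1.

A short preview lowers the exponent to $2/3$, and further knowledge of the future does not lower the order again. Such a preview would be available to a teacher that receives the inputs with a shorter delay than the trained synapses do. However, the teacher of theorem 1b fires at a rate of about $\sqrt T/L$. It marks the limit of the rule, and we do not propose it as a biological mechanism. Proposition 1 shows that the remaining polynomial cost is due to the absence of negative teacher spikes.

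Our results give the order of the optimal time for a small mean error. They do not give the constants, or the time needed to make every single weight correct. We have also not shown that the integrate-and-fire teacher of the original simulations attains the linear bound. Correlated inputs and weight-dependent update rules remain open.

## Appendix A: Proof of Lemma 1

(a) Suppose that $w_m>w'_m$. Let $j$ be the last index with $w_j\le w'_j$, or $j=0$ if there is none. After step $j$, the first weight is never clipped at 0 and the second is never clipped at 1. Hence $w_m-w_m'\le w_j-w_j'+(z_m-z_j)-(z'_m-z'_j)$.

(b) Clipping preserves order. If the trajectories $w$ from 1 and $w'$ from 0 never meet, the same observation gives $z_m\le w'_m<w_m\le1+z_m$. This implies $|z_m|<1$.

(c) If $\max_j|z_j|\le1$, induction gives $w_j=z_j+\max\{w_0,\max_{k\le j}|z_k|\}$. Otherwise take $k$ with $z_k<-1$. The weight must equal 1 at some later step. If $j$ is the last such step, then $w_m\ge1+z_m-z_j\ge1$.

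(d) Let the total increase $P$ be at most the total decrease $Q$; the other case is symmetric. Deleting the positive increments changes the result by at most $P$. What remains acts like the single increment $-Q$, which differs by $P$ from the merged increment. ∎

## Appendix B: Proof of Lemma 3

For an integer-valued variable $Z$ and $0<\rho\le1/2$, comparison with the law proportional to $\rho^{|k|}$ gives
$$
H(Z)\le4\rho+E|Z|\ln(1/\rho). \tag{B.1}
$$

Choose $\delta\to0$ so slowly that $\delta\ge1/\ln n$ and $V\sqrt T/\delta=o(n)$. Put $h=\delta/\sqrt T$. Divide $(0,T]$ into *blocks* whose length $\lambda$ is a power of two with $\lambda\le\delta\sqrt T/V<2\lambda$. Then $\Delta\le\lambda\le1$ for large $n$. The number of blocks $m=T/\lambda$ satisfies $V/h\le m=o(n)$.

Let $f_0$ be the average of $f$ on each cell. The oscillations of $f$ on the cells sum to at most $V$. So $\int|f-f_0|$, $\int|f-f_0|^2$, and, on $G$, the average over $i$ of $\int|f-f_0|\,dS_i$ are all $O(V\Delta)=o(1)$.

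On each block, write $f_0$ as its mean plus a finite combination of Haar functions with values $\pm1$. A Haar function of level $j\ge0$ has support of length $\lambda2^{-j}$. Its coefficient is at most the oscillation of $f_0$ on that support in absolute value. So the absolute coefficients of level $j$ sum to at most $V$ over all blocks.

Round each block mean to an adjacent multiple of $h$, and each coefficient of level $j$ to an adjacent multiple of $h2^{j/2}$. Do this randomly, independently, and without bias. Call the result $\hat f$.

*Entropy.* Rounding preserves the expected absolute value of a coefficient. Level $j$ therefore consists of $m2^j$ integers with expected absolute sum at most $m2^{-j/2}$. Inequality B.1 with $\rho=4^{-j-1}$ bounds their entropy by $m2^{-j}+m2^{-j/2}(j+1)\ln4$. The sum over $j$ is $O(m)$. In units of $h$, the first rounded mean and the successive differences of the rounded means have absolute sum $O(m)$, so they also have entropy $O(m)$. Thus $\hat f$ is a digest.

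*Accuracy.* Condition on everything except the rounding, and let $\nu(t)$ be the variance of $\hat f(t)$. It is constant on cells. Rounding a coefficient $\theta$ of level $j$ produces variance at most $h2^{j/2}|\theta|$. Hence
$$
\int\nu\le h^2T+\sum_{j\ge0}h2^{j/2}V\lambda2^{-j}\le5\delta^2 ,
$$
which controls the $L^2$ error.

The errors in different blocks are independent and centered. Apply Doob's inequality to the sums over complete blocks, and the Cauchy–Schwarz inequality within each block, including the incomplete last one. This gives
$$
E\sup_t\Big|\int_0^t(\hat f-f_0)\,dS_i\Big|^2\le10\sum_{\text{blocks }B}S_i(B)\int_B\nu\,dS_i .
$$
On $G$, equation 2.5 bounds the average of the right-hand side over $i$ by $C\int\nu\le C\delta^2$. The same argument applies with $ds$ in place of $dS_i$.

For the last assertion, pass through the grid points in order. Whenever the stored value is off by more than $1/\ln n$, store the current position and the value of $f$ to within $1/(2\ln n)$. This happens $O(V\ln n)$ times, so the entropy is $O(V\ln^2n)=o(n)$. ∎

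## Appendix C: Proof of Lemma 5

We first show that announcing a digest at time 0 leaves a typical input nearly Poisson. The entropy identity behind this is familiar from enlargements of filtrations (Amendinger, Imkeller, & Schweizer, 1998). The subsequent use of characteristic functions follows the principle of conditioning (Jakubowski, 1986).

We use two standard facts (Brémaud, 1981). Every bounded $(\mathcal F_t)$-martingale is its initial value plus a sum of integrals of predictable processes against the $M_j$. And if $M_i$ is a local martingale under some probability measure, then under that measure $S_i$ is a Poisson process of rate $r$ whose increments after time $t$ are independent of $\mathcal F_t$.

**C.1 A Change of Measure.** Let $\tilde D$ equal $D$ with probability $1-1/n$, and an independent copy of $D$ otherwise. For each value $y$, the martingale $Z^y_t=P(\tilde D=y\mid\mathcal F_t)$ lies between $P(D=y)/n$ and 1. So $dZ^y=Z^y_{t-}\sum_j\psi^y_j\,dM_j$, where for fixed $n$ each $1+\psi_j^y$ lies between two positive constants. The inputs have no common spikes, and therefore
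$$
Z_t^y=Z_0^y\prod_j\Lambda_j^y(t),\qquad d\Lambda_j^y=\Lambda^y_j(t-)\,\psi_j^y\,dM_j,\quad\Lambda^y_j(0)=1.
$$
Every partial product is a martingale.

Define $Q_i$ by $dQ_i/dP=1/\Lambda_i^{\tilde D}(T)$. For $F\in\mathcal F_T$,
$$
Q_i(F,\ \tilde D=y)=E\Big[1_F\,Z_0^y\prod_{j\ne i}\Lambda^y_j(T)\Big].
$$
Thus $Q_i$ is a probability measure. The density process on the right has no jumps in common with $M_i$. So under $Q_i$, given $\tilde D$, the train $S_i$ is still an $(\mathcal F_t)$-Poisson process of rate $r$. Moreover,
$$
\sum_i\mathrm{KL}(P\,\|\,Q_i)=E\ln\frac{Z_T^{\tilde D}}{Z_0^{\tilde D}}\le H(\tilde D\mid\mathcal F_0)\le H(D).
$$
Let $Q$ choose $I$ uniformly and then use $Q_I$. By Pinsker's inequality, the total variation distance between $P$ and $Q$ tends to 0. We may therefore exchange $(P,D)$ and $(Q,\tilde D)$ in bounded expectations, at a cost of $o(1)$.

**C.2 Predictable Integrands.** Let $R'$ bound $\int|g|^2$. Apply lemma 3 to the part $f$ of each component of $g$, and enlarge $D$ by $\hat f$ and by the digests in definition 3. Put $\hat g=\hat f+v^D$. Set $\hat g$ to 0 on $U$, and also from the time when $\int_0^t|\hat g|^2$ reaches $R'+1$. For each fixed value of $D$, the process $\hat g$ is predictable. By lemma 3,
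$$
\|g-\hat g\|_2\to0,\qquad\sup_t\Big|\int_0^t(g-\hat g)\,dM_I\Big|\to0\qquad\text{in probability.}
$$

**C.3 Proof of Part (a).** Add $r\int g$, rounded to precision $1/n$, to the digest. We may then work with the centered integrals $X=\int g\,dM_I$ and $X'=\int g\,(dS'-r\,dt)$. Both are tight, since $X'$ has bounded variance, and so has $\hat X=\int\hat g\,dM_I$ under $Q$.

Restrict $\Psi$ to a large cube in its last argument, extend it periodically by reflection, and take a Fejér mean. This approximates $\Psi$ uniformly on the cube by a bounded trigonometric polynomial with bounded coefficients, whose frequencies do not depend on $n$. It therefore suffices to treat
$$
\Psi=F(I,D,\sigma_I,S_I|_U)\,e^{\mathrm i\theta\cdot X}
$$
with $F$ bounded and $\theta$ fixed.

Put $\Phi(g)=r\int(e^{\mathrm i\theta\cdot g}-1-\mathrm i\theta\cdot g)\,dt$. This functional is bounded and Lipschitz on bounded subsets of $L^2$. Add its value, rounded to precision $1/n$, to the digest and call it $\Phi_D$. Then $\Phi(\hat g)-\Phi_D\to0$ in probability. Let $Q$ now belong to this enlarged digest.

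Work under $Q$, given $I$, $\tilde D$, and $\mathcal F_0$. The variable $\exp(\mathrm i\theta\cdot\hat X-\Phi(\hat g))$ is the final value of a bounded exponential martingale that starts at 1 and is constant on the slots of $U$. The martingale of conditional expectations of $F$ changes only on $U$. So their product is a martingale. Writing $\bar F(I,D,\sigma)$ for the mean of $F$ over a Poisson train on $U$, we obtain
$$
E\big[Fe^{\mathrm i\theta\cdot X}\big]=E\big[\bar F(I,D,\sigma_I)\,e^{\Phi_D}\big]+o(1).
$$
By lemma 2, we may replace $\sigma_I$ on the right by $\sigma'$. By Campbell's formula, the corresponding expectation for the ghost is exactly $E[\bar F(I,D,\sigma')e^{\Phi(g)}]$. The two differ by $o(1)$.

**C.4 Proof of Part (b).** Take $U$ empty. On each $J$, let $\tilde g$ be $\hat g$ clipped to $[-\sqrt\eta,\sqrt\eta]$, and set it to 0 once the integral of $\tilde g^2$ within $J$ reaches $2\eta$. Then $\int_J(\hat g-\tilde g)^2\to0$ in probability. Under $Q$, stopping and Doob's inequality show that the integrals of $\hat g-\tilde g$ against $M_I$ within $J$ tend uniformly to 0 in probability.

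Kunita's inequality for predictable integrands (Applebaum, 2009, section 4.4) gives
$$
E_Q\sup_t\Big|\int_{J\cap(0,t]}\tilde g\,dM_I\Big|^4\le C\,E_Q\Big[\Big(\int_J\tilde g^2\Big)^2+\int_J\tilde g^4\Big]\le C\eta\,E_Q\int_J\tilde g^2 .
$$
The sum over $J$ is at most $C\eta(R'+1)$. Markov's inequality completes the proof. ∎
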